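\documentclass[12pt,english]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\textbf{Geometric rules for pollution abatement in river networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A budget of emission permits must be divided among agents who hold claims and are located on a river. When the river is a line, \citet{MMa} characterize the geometric rules by five axioms. We let the river be any finite acyclic network and determine exactly when their characterization survives. Our extension of their consistency axiom does not say how the residual claim of a departing agent is divided among its followers (its immediate downstream neighbors). The five axioms nevertheless characterize the geometric rules with fixed channel weights if and only if the network has no shortcut, no two agents with two common followers, and no pair of mouths with two forks (agents from which the pair is reached along separate paths). If scale invariance, equal treatment of equal single polluters, or both are dropped, the corresponding larger families are characterized if and only if no pair of agents has two forks. On every finite acyclic network, the five-axiom characterization holds once the division is required not to depend on the claims of others, a requirement that is void on a line.
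\end{abstract}

\newpage

\section{Introduction}

Limits on water pollution are often set for a whole basin, and few basins are lines. Tributaries join the main stem, canals leave it, branches separate and meet again, and deltas reach the sea at several mouths. An authority that wants to move emissions downstream must then decide both how much to move and along which channels.

The axiomatic study of rivers goes back to \citet{AS} for the sharing of water and to \citet{NW} for the sharing of cleaning costs.\footnote{Those two models were taken to networks by \citet{BLM} and \citet{DNW}, respectively.} We work with the river pollution claims problem of \citet{YAG}, in which the object to be divided is a budget of permits. For that problem, \citet{MMa} propose the \textit{geometric} rules. Each agent keeps a share $\gamma$ of its claim, augmented by what it inherits from upstream, and hands the rest to the next agent. Their main theorem characterizes these rules, on a line, by scale invariance, upstream invariance, equal treatment of equal single polluters, top consistency and budget additivity. They also write down versions of the rules for two branching basins, dividing residual claims equally at each bifurcation, but do not characterize them.

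In this paper, we find all the finite acyclic basins to which that theorem extends. The difficulty lies in top consistency, which lets a most upstream agent leave and pass its residual claim to its follower. If there are several followers, the axiom could prescribe a division among them, but this would assume the feature of the rule that most needs a justification. We only require that \textit{some} division leave the awards of the remaining agents unchanged. That division may vary with the claims and with the set of agents present.

Our main result (Theorem \ref{thm_main}) identifies three conditions on the basin. No channel is a shortcut for a longer route, no two agents have two followers in common, and no pair of mouths has more than one \textit{fork}, that is, an agent from which the two are reached along separate paths. Under these conditions, the five axioms characterize the \textit{weighted geometric} rules, which use a single retention share and fixed weights on the channels. The weights are thus a consequence of the axioms. If any of the conditions fails, some continuous rule outside the family satisfies all five axioms. The conditions hold for lines, for trees with any orientation, and for both branching basins considered by \citet{MMa}.

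We then drop scale invariance, equal treatment of equal single polluters, or both. In the three cases, the natural larger family is characterized on exactly the same basins, namely those in which no pair of agents has more than one fork (Theorem \ref{thm_fewer}). On arbitrary acyclic basins, the five axioms still force a single retention share. They characterize the weighted geometric rules there too if the division of a residual claim is not allowed to depend on the claims of others (Theorem \ref{thm_all}). Finally, we give the exact condition on the basin for each given profile of agent-specific retention shares (Theorem \ref{thm_profile}).

Geometric rules, and the technique of removing an extreme agent by consistency, come from the work of \citet{HMTO} on revenue sharing in hierarchies. They cover trees and joint ownership, with a prescribed division among several superiors, so theirs is the closest earlier analysis on networks.\footnote{\citet{JJS} also study revenue sharing on trees.} \citet{MMb} characterize rules with agent-specific shares for water rights on a line, and their Lemma 1 and Theorem 1 are the counterparts on a line of parts (a) and (c) of our Theorem \ref{thm_fewer}. Other recent work extends geometric rules to doubly infinite lines \citep{AMRS} and to linear hierarchies with needs \citep{AMN}, while \citet{AW} characterize a different geometric family for ordered claims problems. To our knowledge, it has not been asked before on which networks consistency yields fixed channel weights when no division is prescribed.

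Three limits of the analysis should be kept in mind. First, basins are acyclic, so tidal or circulating flows are excluded. Second, we read upstream invariance as protecting every agent that a discharge cannot reach, including agents on parallel branches. Third, in the basins where the five axioms admit further rules, we construct such rules but do not list them all.

Section \ref{model} sets out the model and Section \ref{main} contains the axioms and the main theorems. Section \ref{case} returns to the Tuojiang Basin, Section \ref{further} treats agent-specific shares, and Section \ref{discussion} concludes. The proofs are in Appendix A.

\section{The model}\label{model}

A \textbf{basin} is a finite directed graph without directed cycles or parallel arcs. Its set of nodes $N$ is the set of \textbf{agents}, and its arcs are the \textbf{channels}. All paths are directed, and a path may consist of a single agent. The \textbf{followers} of $i$ form the set $F(i)$ of agents $j$ such that $i\to j$ is a channel. An agent without followers is a \textbf{mouth}. Let $D(i)$ be the set of agents reachable from $i$, including $i$. We say that $i$ is \textbf{upstream} of $k$ if $k\in D(i)\setminus\{i\}$. Two distinct agents are \textbf{unrelated} if neither is upstream of the other.

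A set $S\subseteq N$ is \textbf{closed} if $D(i)\subseteq S$ for each $i\in S$. A \textbf{population} is a nonempty closed set. A member of $S$ is a \textbf{top} of $S$ if no member of $S$ is upstream of it. Populations are exactly the nonempty sets obtained from $N$ by removing tops one at a time. On the line $1\to\dots\to n$, they are the sets $\{k,\dots,n\}$.

A \textbf{problem} $(S,c,E)$ consists of a population $S$, a profile of \textbf{claims} $c\in\mathbb{R}^S_+$ with total $C>0$, and a \textbf{budget} $E\in[0,C]$. It is a \textbf{redistribution problem} if $E=C$. A \textbf{rule} $\varphi$ for the basin assigns to each problem a vector $\varphi(S,c,E)\in\mathbb{R}^S_+$ with total $E$. By convention, $\varphi(S,0,0)=0$. We identify $\mathbb{R}^S$ with the vectors of $\mathbb{R}^N$ supported on $S$, and write $e_i$ for the $i$th unit vector.

All the families we study work from the springs to the mouths. A \textbf{scheme} specifies, for each agent $i$ and each amount $\rho\geq0$, a retained part $\Gamma_i(\rho)\geq 0$ and a vector of transfers $z_i(\rho)\in\mathbb{R}^{F(i)}_+$ such that $\Gamma_i(\rho)+\sum_j z_{ij}(\rho)=\rho$. Thus, mouths retain everything. The \textbf{augmented claims} are defined recursively by
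$$
r_k(c)=c_k+\sum_{i:\,k\in F(i)}z_{ik}\big(r_i(c)\big).
$$

\textbf{Cascade rules}. For some scheme, $\varphi_i(S,c,E)=\Gamma_i(r_i(c))\frac{E}{C}$ for each problem and each $i\in S$.

\textbf{Generalized geometric rules}. The cascade rules in which all agents other than mouths have the same function $\Gamma_i$.

A \textbf{retention profile} is a vector $\alpha\in[0,1]^N$ with $\alpha_i=1$ at each mouth. A system of \textbf{weights} $p$ gives each agent $i$ other than a mouth a probability vector $p_i\in\mathbb{R}^{F(i)}_+$. We set $p_i=0$ at mouths.

\textbf{Multi-parameter geometric rules}. The cascade rules with $\Gamma_i(\rho)=\alpha_i\rho$ and $z_i(\rho)=(1-\alpha_i)\rho\,p_i$, for some retention profile $\alpha$ and some weights $p$.

\textbf{Weighted geometric rules}, $\varphi^{\gamma,p}$. The multi-parameter geometric rules in which $\alpha_i$ has the same value $\gamma\in[0,1]$ at all agents other than mouths.

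On a line there is only one system of weights, and $\varphi^{\gamma,p}$ is the geometric rule of \citet{MMa} with parameter $\gamma$. Their rules for branching basins are those with uniform weights.

\begin{example}\label{ex_island}
Let the channels be $1\to2$, $1\to3$, $2\to4$, $3\to4$ and $4\to5$, which is the boundary river of \citet{MMa}. Take $c=(2,5,5,3,6)$, $E=5$, $\gamma=\frac12$ and $p_{12}=\theta$. The augmented claims are $(2,\,5+\theta,\,6-\theta,\,\frac{17}{2},\,\frac{41}{4})$, so
$$
\varphi^{\gamma,p}(N,c,E)=\frac{5}{21}\left(1,\frac{5+\theta}{2},\frac{6-\theta}{2},\frac{17}{4},\frac{41}{4}\right).
$$
\end{example}

We now define the two classes of basins that appear in our results. A channel $s\to b$ is a \textbf{shortcut} if there is another path from $s$ to $b$. An agent $s$ is a \textbf{fork} of two distinct agents $a$ and $b$ if there are a path from $s$ to $a$ and a path from $s$ to $b$ whose only common agent is $s$.\footnote{Forks are known in graph algorithms as junctions \citep{Yuster}.} In particular, if $a$ is upstream of $b$, then $a$ is itself a fork of $a$ and $b$.

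A basin is \textbf{simple} if
\begin{itemize}
\item[(S1)] no channel is a shortcut,
\item[(S2)] no two agents have two common followers, and
\item[(S3)] no pair of mouths has more than one fork.
\end{itemize}
It is \textbf{strongly simple} if no pair of agents has more than one fork.

\begin{remark}
Strongly simple basins are simple. Indeed, (S2) and (S3) are immediate, and if $s\to b$ is a shortcut for a path beginning with $s\to a$, then $s$ and $a$ are both forks of $a$ and $b$. A basin whose underlying undirected graph is a tree is strongly simple, whatever its confluences and bifurcations, because the unique undirected route between two agents determines their fork when they have one. The basin in Example \ref{ex_island} is simple but not strongly simple. The same holds for every rectangular grid with at least two rows and two columns in which water flows east and south.
\end{remark}

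\section{Axioms and characterizations}\label{main}

We take the five axioms of \citet{MMa} to basins. The first two make no reference to geography and need no change.

\textbf{Scale invariance}. For each problem $(S,c,E)$ and each $\mu>0$, $\varphi(S,\mu c,\mu E)=\mu\varphi(S,c,E)$.

\textbf{Budget additivity}. For each problem $(S,c,E)$ and all $E',E''\geq0$ with $E'+E''=E$, $\varphi(S,c,E)=\varphi(S,c,E')+\varphi(S,c,E'')$.

The other three concern redistribution problems only. The first of them says that a claim matters only to its holder and to the agents that the holder's discharge can reach.

\textbf{Upstream invariance}. If the claims in two redistribution problems $(S,c,C)$ and $(S,c',C')$ differ only for agent $i$, then $\varphi_k(S,c,C)=\varphi_k(S,c',C')$ for each $k\in S\setminus D(i)$.

The next one says that the quota of a lone polluter does not depend on its location, provided that somebody lies downstream.

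\textbf{Equal treatment of equal single polluters}. For each population $S$, each $E>0$ and all $i,j\in S$ that are not mouths, $\varphi_i(S,Ee_i,E)=\varphi_j(S,Ee_j,E)$.

\begin{remark}\label{rem_mouth}
The printed axiom of \citet{MMa} also covers the last agent of the line. A geometric rule gives a lone polluter $E$ at that position and $\gamma E$ elsewhere, so the printed version holds only for $\gamma=1$. Their proof applies the axiom to the first $n-1$ agents only, and we follow that reading.
\end{remark}

The last axiom lets a top leave with its award. Its residual claim goes to its followers, and the axiom does not specify in what proportions.

\textbf{Top consistency}. For each redistribution problem $(S,c,C)$ with $|S|\geq2$ and each top $s$ of $S$ with $\varphi_s(S,c,C)\leq c_s$, there is $z\in\mathbb{R}^{F(s)}_+$ with total $c_s-\varphi_s(S,c,C)$ such that
$$
\varphi_{-s}(S,c,C)=\varphi\big(S\setminus\{s\},\,c_{-s}+z,\,C-\varphi_s(S,c,C)\big).
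$$

We refer to these as \textit{the five axioms}. On a line, they are the original ones.

Three of them reduce a rule to a single function of the claims. A \textbf{redistribution map} is a function $x:\mathbb{R}^N_+\to\mathbb{R}^N_+$ that preserves totals. Agent $s$ is \textbf{exposed} at $c$ if all agents upstream of $s$ have zero claims.

\begin{lemma}\label{lem_reduction}
A rule $\varphi$ satisfies upstream invariance, top consistency and budget additivity if and only if $\varphi(S,c,E)=\frac{E}{C}\,x(c)$ for each problem, where $x$ is a redistribution map with the following properties.
\begin{itemize}
\item[(U)] For each $k$, $x_k(c)$ depends only on the claims of $k$ and of the agents upstream of $k$.
\item[(T)] If $s$ is exposed at $c$, then $x(c)=x_s(c)e_s+x(c-c_se_s+z)$ for some $z\in\mathbb{R}^{F(s)}_+$.
\end{itemize}
\end{lemma}

Our main result is the following.

\begin{theorem}\label{thm_main}
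In a simple basin, the rules that satisfy the five axioms are exactly the weighted geometric rules. In every basin that is not simple, some continuous rule satisfies the five axioms and is not a weighted geometric rule.
\end{theorem}

Theorem 1 of \citet{MMa}, read as in Remark \ref{rem_mouth}, is the special case of a line. Their rules are defined for lines of all lengths, with agents named by their positions. Theorem \ref{thm_main} gives a parameter for each length $n\geq2$, and these parameters coincide because each is determined by the two-agent problems.

The smallest basin that is not simple shows what can go wrong.

\begin{example}\label{ex_triangle}
Let the channels be $1\to2$, $2\to3$ and the shortcut $1\to3$. Agents 1 and 2 keep half of their augmented claims. Agent 1 passes $\frac12\min\{c_1,c_2\}$ to agent 2 and the rest of its residual claim to agent 3. Thus,
$$
x_1(c)=\tfrac12c_1,\qquad x_2(c)=\tfrac12c_2+\tfrac14\min\{c_1,c_2\},\qquad x_3(c)=C-x_1(c)-x_2(c).
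$$
The associated rule satisfies the five axioms. It is not a weighted geometric rule, because $x$ is not linear. Upstream invariance does not stop the division from reacting to $c_2$, as both followers of agent 1 belong to $D(2)$.
\end{example}

We next remove axioms. The families become larger and the class of basins becomes smaller, but that class is the same whichever of the two axioms is removed.

\begin{theorem}\label{thm_fewer}
The following statements hold in a strongly simple basin.
\begin{itemize}
\item[(a)] The rules that satisfy upstream invariance, top consistency and budget additivity are exactly the cascade rules.
\item[(b)] The rules that satisfy those three axioms and equal treatment of equal single polluters are exactly the generalized geometric rules.
\item[(c)] The rules that satisfy those three axioms and scale invariance are exactly the multi-parameter geometric rules.
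\end{itemize}
In every basin that is not strongly simple, each of the three statements is false.
\end{theorem}

On a line, part (b) is Theorem 2 of \citet{MMa}.

To cover all basins, one axiom has to be strengthened. A first option keeps the division of the residual claim unspecified, but does not let it respond to the claims of others. If no agent has two followers, this adds nothing to top consistency.

\textbf{Autonomous top consistency}. Top consistency holds with a vector $z$ that depends only on $S$, $s$ and $c_s$.

A second option is an axiom used by \citet{YAG}.

\textbf{Redistribution additivity}. For all redistribution problems $(S,c,C)$ and $(S,c',C')$, $\varphi(S,c+c',C+C')=\varphi(S,c,C)+\varphi(S,c',C')$.

\begin{theorem}\label{thm_all}
The following statements hold in every basin.
\begin{itemize}
\item[(a)] If $\varphi$ satisfies the five axioms, there is $\gamma\in[0,1]$ such that, for each problem, $\varphi(S,c,E)=\varphi^{\gamma,p}(S,c,E)$ for some weights $p$ that may depend on $c$.
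\item[(b)] The five axioms characterize the weighted geometric rules if top consistency is replaced by autonomous top consistency, or if scale invariance is replaced by redistribution additivity.
\end{itemize}
\end{theorem}

If top consistency is made to prescribe equal division, the proof of part (a) gives uniform weights, and hence the network rules of \citet{MMa}. That special case parallels the treatment of joint ownership by \citet{HMTO}.

\section{Case study}\label{case}

We use the data for the Tuojiang Basin from \citet{YAG}, as reported by \citet{MMa}. Six cities lie on a line ending at Luzhou. Their claims add up to $81.24$ million cubic meters and the budget is $64.3$.

Suppose, hypothetically, that each of the first four cities may also pass residual claims directly to Luzhou. This adds four channels. Let each of these cities put weight $\theta$ on the next city and $1-\theta$ on Luzhou. For $\theta=1$, the weighted geometric rule is the geometric rule on the line. For $\theta=0$, it is the externality-adjusted proportional rule of \citet{YAG} that puts weight $\gamma$ on the proportional allocation. The two families, which are rivals on the line, therefore belong to a single family on the enlarged basin. Table \ref{tab_case} reports the allocations for $\gamma=\frac12$.

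\begin{table}[h!]
\centering
\begin{tabular}{lrrrr}
\toprule
City & Claim & $\theta=0$ & $\theta=\frac12$ & $\theta=1$\\
\midrule
Deyang & 4.17 & 1.65 & 1.65 & 1.65\\
Chengdu & 53.98 & 21.36 & 21.77 & 22.19\\
Ziyang & 2.13 & 0.84 & 6.29 & 11.94\\
Neijiang & 3.30 & 1.31 & 2.88 & 7.27\\
Zigong & 2.48 & 0.98 & 1.70 & 4.62\\
Luzhou & 15.18 & 38.16 & 30.01 & 16.63\\
\bottomrule
\end{tabular}
\caption{Weighted geometric rules with $\gamma=\frac12$ and direct channels to Luzhou.\label{tab_case}}
\end{table}

The new channels are shortcuts. By Theorem \ref{thm_main}, a regulator who opens them can no longer deduce fixed weights from the five axioms. By Theorem \ref{thm_all}, the axioms still imply a common retention share, and fixed weights follow if the division made by each city ignores the claims of the others.

\section{Further insights}\label{further}

\citet{MMa} suggest agent-specific shares as a way of reflecting population or distance. We now give the exact condition on the basin for each profile of shares. Theorem \ref{thm_main} will be derived from this result.

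If a rule satisfies scale invariance, upstream invariance, top consistency and budget additivity, its retention profile is given by $\alpha_i=\varphi_i(N,e_i,1)$. By Lemma \ref{lem_reduction}, this number is $1$ at each mouth.

Fix a retention profile $\alpha$ and let $P=\{i\in N:\alpha_i>0\}$. Agent $s$ is an \textbf{$\alpha$-fork} of two distinct agents $a,b\in P\setminus\{s\}$ if $\alpha_s<1$ and $s$ is a fork of $a$ and $b$ through paths whose interior agents are outside $P$. Such an agent can shift claims between $a$ and $b$ without changing any award on the way. An \textbf{obstruction} for $\alpha$ consists of an $\alpha$-fork $s$ of some pair $a,b$ and an agent $t\neq s$ such that either
\begin{itemize}
\item[(I)] $t\in D(s)$ and $a,b\in D(t)$, or
\item[(II)] $s$ and $t$ are unrelated and $t$ is also an $\alpha$-fork of $a$ and $b$.
\end{itemize}
Two distinct $\alpha$-forks of the same pair always give an obstruction, which is of type (I) if one of them is upstream of the other.

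\begin{theorem}\label{thm_profile}
Fix a basin and a retention profile $\alpha$. Consider the rules that satisfy scale invariance, upstream invariance, top consistency and budget additivity and have retention profile $\alpha$. If there is no obstruction for $\alpha$, all of them are multi-parameter geometric rules. If there is an obstruction, one of them has a continuous redistribution map that is not linear, and so it is not a multi-parameter geometric rule.
\end{theorem}

\section{Discussion}\label{discussion}

We have determined the acyclic basins on which the axioms of \citet{MMa} single out geometric rules, when top consistency leaves the division of residual claims open. Table \ref{tab_summary} collects the answers.

\begin{table}[h!]
\centering
\begin{tabular}{ccll}
\toprule
Scale invariance & Equal treatment & Family & Basins\\
\midrule
Yes & Yes & Weighted geometric & Simple\\
Yes & No & Multi-parameter geometric & Strongly simple\\
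No & Yes & Generalized geometric & Strongly simple\\
No & No & Cascade & Strongly simple\\
\bottomrule
\end{tabular}
\caption{Upstream invariance, top consistency and budget additivity are imposed in each row. The axioms characterize the family exactly on the basins listed.\label{tab_summary}}
\end{table}

The three conditions that define simple basins play different roles. The proof of Theorem \ref{thm_main} shows that (S1) and (S2) together are the exact condition for a share $\gamma\in(0,1)$, that (S3) is the exact condition for $\gamma=0$, and that no condition is needed for $\gamma=1$.

None of the five axioms can be removed from Theorem \ref{thm_main}, even on a line of three agents. The generalized geometric rule with retention function $\min\{\rho,1\}$ violates only scale invariance. A multi-parameter geometric rule with $\alpha_1\neq\alpha_2$ violates only equal treatment of equal single polluters. Equal division of the budget violates only upstream invariance. The average of the geometric rules with $\gamma=0$ and $\gamma=1$ violates only top consistency. The rule that uses $\gamma=1$ when $E=C$, and $\gamma=0$ otherwise, violates only budget additivity.

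\section*{Appendix A. Proofs of the results}

A \textit{downstream order} lists the agents so that each comes after all the agents upstream of it.

\subsection*{Proof of Lemma \ref{lem_reduction}}

Let $\varphi$ satisfy the three axioms. Write $x^S(c)=\varphi(S,c,C)$, with $x^S(0)=0$. As in Lemma 1 of \citet{MMa}, each function $E\mapsto\varphi_i(S,c,E)$ is additive and nonnegative on $[0,C]$. It is therefore nondecreasing, and it equals $\frac EC x^S_i(c)$ when $E/C$ is rational. Hence $\varphi(S,c,E)=\frac EC x^S(c)$ for all $E$.

Fix $k\in S$ and let $V=\{i\in S:k\in D(i)\}$. Suppose that two nonzero profiles agree on $V$. Each can be raised to their coordinatewise maximum by changing, one at a time, claims outside $V$. By upstream invariance, they give $k$ the same award. If $c\neq0$ vanishes on $V$, it follows that $x^S_k(c)=x^S_k(\varepsilon c)\leq\varepsilon C$ for each $\varepsilon>0$, so $x^S_k(c)=0=x^S_k(0)$. Thus $x^S_k$ depends only on the claims in $V$.

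In particular, $x^S_s(c)=x^S_s(c_se_s)\leq c_s$ for each top $s$ of $S$, so the proviso in top consistency always holds. If $c_s=0$ and $|S|\geq 2$, that axiom gives $z=0$ and $x^S(c)=x^{S\setminus\{s\}}(c)$. Every population is obtained from $N$ by removing tops, so $x^S$ is the restriction of $x=x^N$ to $\mathbb{R}^S_+$. This proves the formula and (U). For (T), let $s$ be exposed at $c$ and let $S_s$ be the set of agents that are not upstream of $s$. This set is closed, it supports $c$, and $s$ is one of its tops. If $c=0$ or $S_s=\{s\}$, take $z=0$. Otherwise, apply top consistency to $(S_s,c,C)$.

Conversely, let $x$ satisfy (U) and (T). By (U) and $x(0)=0$, every closed set that supports $c$ also supports $x(c)$, so the formula defines a rule. It is clearly budget additive, and (U) gives upstream invariance. A top of $S$ is exposed at each profile supported on $S$. As $x$ preserves totals, the vector $z$ in (T) has total $c_s-x_s(c)$. Thus (T) gives top consistency. \qed

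\medskip
From now on we work with redistribution maps. Scale invariance means that $x$ is positively homogeneous. Equal treatment of equal single polluters means that the function $\rho\mapsto x_i(\rho e_i)$ is the same for all $i$ other than mouths. By (U), $x_s(c)=x_s(c_se_s)$ whenever $s$ is exposed at $c$.

\subsection*{Two auxiliary lemmas}

The \textit{cascade map} of a scheme is given by $y_i(c)=\Gamma_i(r_i(c))$. Summing the recursion for the augmented claims shows that it preserves totals.

\begin{lemma}\label{lem_cascade}
Fix a scheme, let $s$ be exposed at $c$, and let $c'=c-c_se_s+z_s(c_s)$. Then $r_s(c)=c_s$, $r_s(c')=0$, and $r_k(c')=r_k(c)$ for each $k\neq s$. Hence $y(c)=\Gamma_s(c_s)e_s+y(c')$, and $y$ satisfies (U) and (T).
\end{lemma}

\begin{proof}
By the recursion, $r_k$ depends only on the claims of $k$ and of the agents upstream of $k$, which gives (U). The agents upstream of $s$ have zero augmented claims at both profiles, which gives the two values of $r_s$. For $k\neq s$, the amount $z_{sk}(c_s)$ that $k$ receives from $s$ at $c$ is part of its own claim at $c'$. Induction along a downstream order gives $r_k(c')=r_k(c)$.
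\end{proof}

As $y_i(\rho e_i)=\Gamma_i(\rho)$, Lemmas \ref{lem_reduction} and \ref{lem_cascade} show that, in every basin, each family satisfies the axioms attributed to it in Theorems \ref{thm_main}, \ref{thm_fewer} and \ref{thm_all}. Only the converse implications and the counterexamples remain.

Now fix a retention profile $\alpha$ and weights $p$. The cascade map is linear, and we denote its matrix by $L$. The vector $Le_i$ is nonnegative and supported on $D(i)$. By Lemma \ref{lem_cascade},
\begin{equation}\label{eq_L}
Le_i=\alpha_ie_i+(1-\alpha_i)Lp_i.
\end{equation}
Consider the random walk that moves according to $p$ and stops as soon as it is in $P$. It does stop, because $P$ contains the mouths. Let $K$ be the matrix whose column $Ke_i$ is the distribution of the final position of the walk started at $i$. Thus $Ke_i=e_i$ for $i\in P$, and $Ke_i=Kp_i$ for $i\notin P$. By \eqref{eq_L} and induction from the mouths upwards, $L=LK$. Finally, let $W_s$ be the space of vectors in $\mathbb{R}^{F(s)}$ with total zero.

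\begin{lemma}\label{lem_linear}
The following statements hold.
\begin{itemize}
\item[(i)] If $u\in\mathbb{R}^P$ and $Lu$ is supported on a closed set $Z$, then so is $u$. In particular, $L$ is injective on $\mathbb{R}^P$.
\item[(ii)] If $\alpha_s<1$, $w\in W_s$ and $(Kw)_a>0>(Kw)_b$, then $s$ is an $\alpha$-fork of $a$ and $b$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Otherwise, let $k$ be the first agent outside $Z$, in a downstream order, with $u_k\neq0$. As $Z$ is closed, the agents upstream of $k$ are outside $Z$, so $u$ vanishes at them. Then $(Lu)_k=\alpha_ku_k\neq0$, a contradiction. For injectivity, take $Z=\emptyset$.

(ii) The vector $Kw$ is supported on $P\setminus\{s\}$, so $a$ and $b$ belong to that set. We use Menger's theorem: in a finite directed graph, the largest number of pairwise node-disjoint paths from a set $X$ to a set $Y$ equals the smallest size of a set of nodes meeting all paths from $X$ to $Y$ \citep[see][]{BG}. Delete all channels that leave agents of $P$, and take $X=F(s)$ and $Y=\{a,b\}$. If there are two disjoint paths, we add $s$ at the start of each and conclude that $s$ is an $\alpha$-fork of $a$ and $b$.

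Otherwise, some agent $m$ lies on every such path. Let $\pi_j$ be the probability that the walk started at $j\in F(s)$ visits $m$. The walk uses no deleted channel, so the Markov property gives $K_{aj}=\pi_jK_{am}$ and $K_{bj}=\pi_jK_{bm}$. Hence
$$
(Kw)_a=K_{am}\sum_jw_j\pi_j\qquad\text{and}\qquad(Kw)_b=K_{bm}\sum_jw_j\pi_j.
$$
These numbers cannot have opposite signs, a contradiction.
\end{proof}

The matrix $K$ preserves totals. Thus, if $w\in W_s$ and $Kw\neq0$, there are always agents $a$ and $b$ with $(Kw)_a>0>(Kw)_b$.

\subsection*{Proof of Theorem \ref{thm_profile}}

\noindent\textit{Step I. There is no obstruction.}

Let $x$ be a homogeneous redistribution map with (U), (T) and retention profile $\alpha$. If $\alpha_s<1$, property (T) at $e_s$ provides a probability vector $p_s$ on $F(s)$ such that
\begin{equation}\label{eq_x}
x(e_s)=\alpha_se_s+x\big((1-\alpha_s)p_s\big).
\end{equation}
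If $\alpha_s=1$, this equation holds for any $p_s$. Let $L$ and $K$ be the matrices for $\alpha$ and these weights, and let $\delta(c)=x(c)-Lc$. We prove that $\delta$ vanishes on $\mathbb{R}^S_+$ for each closed set $S$, by induction on $|S|$. The case $S=\emptyset$ is trivial.

Let $S\neq\emptyset$, let $c\in\mathbb{R}^S_+$, and let $s$ be any top of $S$. The induction hypothesis applies to $S\setminus\{s\}$, which contains $F(s)$. By \eqref{eq_L}, \eqref{eq_x} and homogeneity, $\delta(c_se_s)=0$. By (T),
$$
x(c)=\alpha_sc_se_s+L(c-c_se_s+z)
$$
for some $z\in\mathbb{R}^{F(s)}_+$ with total $(1-\alpha_s)c_s$. Subtracting $Lc$ and using \eqref{eq_L}, we obtain
\begin{equation}\label{eq_delta}
\delta(c)=Lw_s(c)=LKw_s(c),\qquad\text{where }w_s(c)=z-(1-\alpha_s)c_sp_s\in W_s.
\end{equation}
If $\alpha_s=1$, then $w_s(c)=0$ and we are done. Assume, then, that $\alpha_s<1$ for each top $s$ of $S$, and suppose that $\delta(c)\neq0$.

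\begin{itemize}
\item[(i)] Case in which $S$ has two distinct tops $s$ and $t$. They are unrelated. By \eqref{eq_delta} and Lemma \ref{lem_linear}(i), $Kw_s(c)=Kw_t(c)\neq0$. Let $a$ be a positive coordinate and $b$ a negative coordinate of this vector. By Lemma \ref{lem_linear}(ii), both $s$ and $t$ are $\alpha$-forks of $a$ and $b$. This is an obstruction of type (II).

\item[(ii)] Case in which $s$ is the only top. Then $S=D(s)$. Move from $c_se_s$ to $c$ by raising one claim at a time. At some step $\delta$ changes, so there are $c',c''\in\mathbb{R}^S_+$ that differ only for some $t\in D(s)\setminus\{s\}$ and satisfy $\delta(c')\neq\delta(c'')$. By (U), applied to $x$ and to $L$, the difference $\delta(c')-\delta(c'')$ is supported on $D(t)$. By \eqref{eq_delta}, it equals $LKw$ for some $w\in W_s$. Thus $Kw\neq0$, and $Kw$ is supported on $D(t)$ by Lemma \ref{lem_linear}(i). By Lemma \ref{lem_linear}(ii), $s$ is an $\alpha$-fork of two agents of $D(t)$. This is an obstruction of type (I).
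\end{itemize}
Both cases are impossible, so $x(c)=Lc$ for all $c$.

\medskip
\noindent\textit{Step II. Weights adapted to an obstruction.}

Now let $s,t,a,b$ form an obstruction. Put $J=\{s\}$ for type (I) and $J=\{s,t\}$ for type (II). We claim that there are weights $p$ such that, for each $i\in J$, $p_i$ is uniform on $F(i)$ and $Kw_i=e_a-e_b$ for some $w_i\in W_i$.

For each $i\in J$, fix two paths that make $i$ an $\alpha$-fork of $a$ and $b$. Let $\bar w_i=e_j-e_{j'}$, where $j$ and $j'$ follow $i$ on the paths to $a$ and to $b$, respectively. Let $I$ be the set of interior agents of all these paths. It is disjoint from $P$. It is also disjoint from $J$, because $s$ and $t$ are unrelated in type (II). Give uniform weights to all agents outside $I$, other than mouths.

For type (I), let each agent of $I$ put weight one on the next agent of its path. Then $K\bar w_s=e_a-e_b$.

For type (II), the paths from $s$ may meet those from $t$. Under $p^0$, let each agent of $I$ put weight one on the next agent of its path from $s$ if it lies on such a path, and on the next agent of its path from $t$ otherwise. Define $p^1$ by exchanging $s$ and $t$. Under $p^\theta=(1-\theta)p^0+\theta p^1$, a walk started in $I\cup\{a,b\}$ stays in this set and stops at $a$ or at $b$. Therefore,
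$$
K\bar w_s=f(\theta)(e_a-e_b)\qquad\text{and}\qquad K\bar w_t=g(\theta)(e_a-e_b),
$$
where $f$ and $g$ are polynomials with $f(0)=1$ and $g(1)=1$. Choose $\theta\in[0,1]$ with $f(\theta)g(\theta)\neq0$ and rescale $\bar w_s$ and $\bar w_t$. This proves the claim.

\medskip
\noindent\textit{Step III. A rule that is not linear.}

Let $L$ and $r$ be the matrix and the augmented claims for $\alpha$ and these weights. Let $v=L(e_a-e_b)$, so that $v=Lw_i$ for each $i\in J$. The vector $v$ has total zero, it is nonzero by Lemma \ref{lem_linear}(i), and it is supported on
$$
D(a)\cup D(b)\subseteq\big(D(s)\setminus\{s\}\big)\cap D(t).
$$
Choose $\varepsilon>0$ such that $(1-\alpha_i)p_i+\varepsilon w_i\geq0$ for each $i\in J$. Define
$$
x(c)=Lc+\varepsilon h(c)\,v,\qquad h(c)=\frac{r_s(c)\,r_t(c)}{r_s(c)+r_t(c)},
$$
with $h(c)=0$ if the denominator vanishes. Then $0\leq h\leq\min\{r_s,r_t\}$. The map $x$ is continuous and homogeneous, and it preserves totals.

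To see that $x(c)\geq0$, apply Lemma \ref{lem_cascade} successively to the agents upstream of $s$, in a downstream order. This leads to a profile in which the claim of $s$ is $r_s(c)$, and shows that $Lc\geq r_s(c)Le_s$. By \eqref{eq_L},
$$
x(c)\geq h(c)\,(Le_s+\varepsilon v)\geq h(c)\,L\big((1-\alpha_s)p_s+\varepsilon w_s\big)\geq0.
$$

If $v_k\neq0$, then $k\in D(s)\cap D(t)$, so $h$ depends only on the claims of $k$ and of agents upstream of $k$. Hence (U) holds.

For (T), let $i$ be exposed at $c$. If $v_i\neq0$, then $s$ is upstream of $i$, so $r_s(c)=0$ and $h(c)=0$. In all cases, then, $x_i(c)=\alpha_ic_i$. In particular, the retention profile of $x$ is $\alpha$.
\begin{itemize}
\item[(i)] If $i\in J$, take $z=(1-\alpha_i)c_ip_i+\varepsilon h(c)w_i$. This vector is nonnegative because $h(c)\leq r_i(c)=c_i$. At $c'=c-c_ie_i+z$ we have $r_i(c')=0$, so $h(c')=0$. By \eqref{eq_L},
$$
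x(c')=Lc'=Lc-\alpha_ic_ie_i+\varepsilon h(c)v=x(c)-x_i(c)e_i.
$$
\item[(ii)] If $i\notin J$, take $z=(1-\alpha_i)c_ip_i$ and $c'=c-c_ie_i+z$. It suffices to check that $h(c')=h(c)$. For $i\neq t$, this follows from Lemma \ref{lem_cascade}. For $i=t$, the obstruction is of type (I), so $s$ is upstream of $i$ and $r_s(c)=r_s(c')=0$.
\end{itemize}

Finally, $t$ is not upstream of $s$. With $\kappa=r_t(e_s)$, we therefore have
$$
h(e_s+\beta e_t)=\frac{\kappa+\beta}{1+\kappa+\beta}\qquad\text{for all }\beta\geq0.
$$
This is not an affine function of $\beta$, so $x$ is not linear. \qed

\subsection*{Proof of Theorem \ref{thm_main}}

We first record a fact that will also be used later.
\begin{itemize}
\item[(F)] If $a$ and $b$ are distinct agents of $D(i)$, then $D(i)$ contains a fork of $a$ and $b$.
\end{itemize}
Indeed, it suffices to take the last common agent of a path from $i$ to $a$ and a path from $i$ to $b$.

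Given the other four axioms, equal treatment of equal single polluters says that the retention profile $\alpha$ has a common value $\gamma$ at all agents other than mouths. By Theorem \ref{thm_profile}, it is enough to show that the basin is simple if and only if none of these profiles has an obstruction.

\begin{itemize}
\item[(i)] Case $\gamma=1$. There are no $\alpha$-forks, and hence no obstructions.

\item[(ii)] Case $0<\gamma<1$. Here $P=N$, so $s$ is an $\alpha$-fork of $a$ and $b$ exactly when both are followers of $s$. In an obstruction of type (I), one of them, say $b$, differs from $t$, and the path from $s$ through $t$ to $b$ makes $s\to b$ a shortcut. Conversely, if $s\to b$ is a shortcut for a path beginning with $s\to a$, then $t=a$ gives an obstruction of type (I). An obstruction of type (II) violates (S2), and a violation of (S2) gives two $\alpha$-forks of the same pair. Thus there is no obstruction if and only if (S1) and (S2) hold.

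\item[(iii)] Case $\gamma=0$. Here $P$ is the set of mouths, and the $\alpha$-forks are exactly the forks of pairs of mouths. A violation of (S3) therefore gives an obstruction, and an obstruction of type (II) violates (S3). In an obstruction of type (I), fact (F) gives a fork of $a$ and $b$ in $D(t)$. It differs from $s$ because $s\notin D(t)$, so (S3) fails again. Thus there is no obstruction if and only if (S3) holds. \qed
\end{itemize}

\subsection*{Proof of Theorem \ref{thm_fewer}}

We begin with an observation. If two distinct paths have the same endpoints, they contain two distinct subpaths with common endpoints $s$ and $b$ and no other common agent. One of these has an interior agent. Calling its first interior agent $a$, we obtain the following configuration.
\begin{itemize}
\item[(A)] There are a channel $s\to a$, an agent $b\in D(a)\setminus\{a\}$, and a path from $s$ to $b$ that avoids $a$.
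\end{itemize}
In this configuration, both $s$ and $a$ are forks of $a$ and $b$.

\medskip
\noindent\textit{Step I. Strongly simple basins.}

By the observation, there is at most one path from any agent to any other. Moreover, each nonempty set $D(s)\cap D(t)$ equals $D(m)$ for some $m$. Otherwise, this closed set would have two tops $a$ and $b$. By (F), each of $D(s)$ and $D(t)$ contains a fork of $a$ and $b$. The fork is unique, so it lies in $D(s)\cap D(t)$. It is upstream of at least one of the two tops, a contradiction.

Let $x$ be a redistribution map with (U) and (T). Define a scheme by setting $\Gamma_s(\rho)=x_s(\rho e_s)$ and letting $z_s(\rho)$ be a vector given by (T) for $s$ at $\rho e_s$. Let $y$ be its cascade map and $r$ its augmented claims. We prove that $x=y$ on $\mathbb{R}^S_+$ for each closed set $S$, by induction on $|S|$. The case $S=\emptyset$ is trivial. Let $c\in\mathbb{R}^S_+$ and let $s$ be a top of $S$. By (T), the induction hypothesis and Lemma \ref{lem_cascade},
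\begin{equation}\label{eq_xy}
x(c)=\Gamma_s(c_s)e_s+y(d)\qquad\text{and}\qquad y(c)=\Gamma_s(c_s)e_s+y(d').
\end{equation}
Here $d=c-c_se_s+\zeta(c)$, where $\zeta(c)$ is any vector given by (T), and $d'=c-c_se_s+z_s(c_s)$. The profiles $d$ and $d'$ have the same total and differ only on $F(s)$.

\begin{itemize}
\item[(i)] Case in which $s$ is the only top. As paths are unique, the closed sets $D(j)$, $j\in F(s)$, partition $S\setminus\{s\}$. No channel joins two of them, so $y(d)$ and $d$ have the same total on each. Therefore,
$$
\zeta_j(c)=\sum_{k\in D(j)}\big(x_k(c)-c_k\big)\qquad\text{for each }j\in F(s).
$$
By (U), changing a claim in $D(j)$ does not change $\zeta_{j'}$ for any $j'\neq j$. It does not change $\zeta_j$ either, because the total of $\zeta(c)$ is $c_s-\Gamma_s(c_s)$. Hence $\zeta(c)=\zeta(c_se_s)=z_s(c_s)$, and $x(c)=y(c)$.

\item[(ii)] Case in which there is another top $t$. For $k\notin D(s)$, (U) and the induction hypothesis give
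$$
x_k(c)=x_k(c-c_se_s)=y_k(c-c_se_s)=y_k(c).
$$
The same argument applies to $k\notin D(t)$. If $D(s)\cap D(t)$ is empty, we are done. Otherwise it equals $D(m)$, with $s\notin D(m)$. By \eqref{eq_xy}, $y(d)$ and $y(d')$ agree outside $D(m)$, so they have the same total on $D(m)$.

Define $q(d)\in\mathbb{R}^{D(m)}_+$ by $q_k(d)=d_k+\sum_{i\notin D(m)}z_{ik}(r_i(d))$, and define $q(d')$ likewise. By the recursion, the restriction of $y(d)$ to $D(m)$ is $y(q(d))$, and similarly for $d'$. Thus $q(d)$ and $q(d')$ have the same total. Let $k\in D(m)\setminus\{m\}$. There is no channel into $k$ from $D(s)\setminus D(m)$, as it would give a second path from $s$ to $k$, one that avoids $m$. Hence $k\notin F(s)$, so $d_k=d'_k$. Also, each $i\notin D(m)$ with $k\in F(i)$ lies outside $D(s)$, so $r_i(d)=r_i(d')$. It follows that $q_k(d)=q_k(d')$. The totals being equal, $q_m(d)=q_m(d')$ too. Therefore $y(d)=y(d')$, and $x(c)=y(c)$.
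\end{itemize}

This proves (a). Under equal treatment of equal single polluters, the functions $\Gamma_s$ coincide at all agents other than mouths, which proves (b). Under scale invariance, $\Gamma_s(\rho)=\rho\,\Gamma_s(1)$ and we may choose $z_s(\rho)=\rho\,z_s(1)$, which proves (c).

\medskip
\noindent\textit{Step II. Failure of (c) in other basins.}

Let $s$ and $t$ be distinct forks of $a$ and $b$. By acyclicity, at most one of them belongs to $\{a,b\}$, so assume that $s\notin\{a,b\}$. Let $\alpha_i=1$ at $a$, at $b$ and at the mouths, and $\alpha_i=0$ elsewhere. Every fork of $a$ and $b$ outside $\{a,b\}$ is then an $\alpha$-fork of them. If $t\notin\{a,b\}$, the pair has two $\alpha$-forks. If $t\in\{a,b\}$, we have an obstruction of type (I). In both cases, Theorem \ref{thm_profile} shows that (c) is false.

\medskip
\noindent\textit{Step III. Failure of (a) and (b) in other basins.}

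We construct a redistribution map that satisfies (U), (T) and equal treatment of equal single polluters, and is not a cascade map.

\smallskip
\textit{The configuration.} If (A) occurs, put $t=a$, let $Q_a$ be the channel $s\to a$, and let $Q_b$ be the path from $s$ to $b$ that avoids $a$.

Otherwise, paths are unique. Take distinct forks $s$ and $t$ of some pair $a,b$. They are unrelated: if, say, $t\in D(s)$, the paths from $s$ to $a$ and to $b$ would both pass through $t$. The path from $s$ to $a$ does not meet the path from $t$ to $b$. Indeed, a common agent would also lie on the path from $s$ to $b$, so it would be $s$, which is not in $D(t)$. Likewise, the path from $s$ to $b$ does not meet the path from $t$ to $a$. Replace $a$ by the first common agent of the two paths to $a$, and do the same for $b$. We obtain the following configuration.
\begin{itemize}
\item[(B)] The agents $s$ and $t$ are unrelated, and the paths $Q_a,Q_b$ from $s$ and $Q'_a,Q'_b$ from $t$, to two distinct agents $a$ and $b$, meet only at their common endpoints.
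\end{itemize}

In both configurations, $t$ is not upstream of $s$, and the closed set $Z=D(a)\cup D(b)$ is contained in $D(s)\cap D(t)$. Furthermore,
\begin{equation}\label{eq_sep}
\text{no agent upstream of $a$ belongs to }D(s)\cap D(t).
\end{equation}
This is clear in (A). In (B), such an agent would lie on both $Q_a$ and $Q'_a$. In (B), the interior agents of the four paths also lie outside $Z$. For instance, an interior agent of $Q_a$ is not in $D(a)$, and if it were in $D(b)$ it would be reached from $s$ along two paths.

\smallskip
\textit{The map.} Let $n_a,n_b,n'_a,n'_b$ be the numbers of interior agents of the respective paths. Put $\sigma=n_a+n_b+2$. Put $\tau=\frac14$ in (A) and $\tau=n'_a+n'_b+2$ in (B). Define a base scheme as follows.
\begin{itemize}
\item Each agent other than a mouth has $\Gamma_i(\rho)=\min\{\rho,1\}$.
\item Each interior agent of the chosen paths sends its whole residual claim to the next agent of its path.
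\item At $\rho=\sigma$, agent $s$ sends $n_a$ along $Q_a$ and $n_b+1$ along $Q_b$.
\item In (B), at $\rho=\tau$, agent $t$ sends $n'_a$ along $Q'_a$ and $n'_b+1$ along $Q'_b$.
\end{itemize}
All other transfers are fixed arbitrarily. Let $y$ be the cascade map and $r$ the augmented claims of this scheme. Let $y^s$ be the cascade map obtained when, at $\rho=\sigma$, agent $s$ sends $n_a+\frac12$ along $Q_a$ and $n_b+\frac12$ along $Q_b$ instead. In (B), let $y^t$ be obtained from the base scheme by the analogous change for $t$ at $\rho=\tau$. Call $c$ \textit{critical} if $r_s(c)=\sigma$ and $r_t(c)=\tau$. Define $x(c)=y^s(c)$ if $c$ is critical, and $x(c)=y(c)$ otherwise.

Let $c$ be critical. Under both $y$ and $y^s$, agent $s$ sends along each of $Q_a$ and $Q_b$ at least as many units as that path has interior agents. Each of these agents therefore has an augmented claim of at least $1$, and retains exactly $1$. Every other agent outside $Z$ has the same augmented claim in the two cascades. This follows by induction along a downstream order, because such an agent receives nothing from $Z$, from $s$, or from the interior agents of $Q_a$ and $Q_b$. Hence
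\begin{equation}\label{eq_out}
x_k(c)=y_k(c)\qquad\text{for all profiles $c$ and all }k\notin Z.
\end{equation}
In (B), the interior agents are outside $Z$. At a critical profile, passing from $y$ to $y^s$ then raises their augmented claims by exactly $\frac12$ along $Q_a$, and lowers them by exactly $\frac12$ along $Q_b$. The vector of transfers that enter $Z$ from outside changes by $\frac12(e_a-e_b)$. By symmetry, passing from $y$ to $y^t$ has the same effect on these transfers and changes no award outside $Z$. The three schemes agree on $Z$, so
\begin{equation}\label{eq_st}
y^s(c)=y^t(c)\qquad\text{for each critical $c$ in configuration (B).}
\end{equation}

\smallskip
\textit{The axioms.} Property (U) holds outside $Z$ by \eqref{eq_out}. It holds for $k\in Z$ because $k\in D(s)\cap D(t)$, so that whether $c$ is critical depends only on the claims of $k$ and of agents upstream of $k$.

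Let $i$ be exposed at $c$. All our schemes have the same retention functions, so $x_i(c)=\Gamma_i(c_i)$. This gives equal treatment of equal single polluters. For (T), we use Lemma \ref{lem_cascade} in each of four cases.
\begin{itemize}
\item[(i)] If $c$ is not critical, use the base transfer of $i$. The base augmented claims are unchanged, except that $r_i$ becomes $0$. The new profile is therefore not critical, and the identity for $y$ gives (T).
\item[(ii)] If $c$ is critical and $i\notin\{s,t\}$, use the transfer of $i$ common to $y$ and $y^s$. The new profile is critical, and the identity for $y^s$ gives (T).
\item[(iii)] If $c$ is critical and $i=s$, use the transfer of $s$ under $y^s$. At the new profile $c'$ we have $r_s(c')=0$, so $x(c')=y(c')=y^s(c')$. The identity for $y^s$ gives (T).
\item[(iv)] If $c$ is critical and $i=t$, then $s$ is not upstream of $t$, because $r_s(c)>0$. We are thus in configuration (B). By \eqref{eq_st}, the argument of case (iii) applies with $y^t$ in place of $y^s$.
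\end{itemize}

\smallskip
\textit{The map is not a cascade map.} At $\sigma e_s$, the base scheme gives one unit each to $s$, to $b$, and to the interior agents of $Q_a$ and $Q_b$. This exhausts $\sigma$, so $r_a(\sigma e_s)=r_t(\sigma e_s)=0$. Thus the profile is not critical, and $x_a(\sigma e_s)=0$. In (B), we have $x_a(\tau e_t)=0$ by symmetry.

Suppose that $x$ is the cascade map of some scheme. Its retention function at $a$ is $\rho\mapsto x_a(\rho e_a)$, which is positive for $\rho>0$. Under that scheme, then, nobody sends anything to $a$ at $\sigma e_s$. The same holds at $\tau e_t$, in (B) by the same argument and in (A) because $t=a$. Let $c^*=\sigma e_s+\tau e_t$. By \eqref{eq_sep}, each agent upstream of $a$ has the same augmented claim at $c^*$ as at one of these two profiles. So nobody sends anything to $a$ at $c^*$, and $x_a(c^*)\leq c^*_a$.

On the other hand, the base scheme has $r_s(c^*)=\sigma$ and $r_t(c^*)=\tau+r_t(\sigma e_s)=\tau$, so $c^*$ is critical. Under $y^s$, agent $a$ receives at least $\frac12$ through $Q_a$. As $c^*_a\leq\frac14$, we obtain $x_a(c^*)\geq c^*_a+\frac12$, a contradiction. \qed

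\subsection*{Proof of Theorem \ref{thm_all}}

(a) Let $x$ be the redistribution map of $\varphi$. Its retention profile $\alpha$ has a common value $\gamma$ at all agents other than mouths. Starting from $c$, apply (T) to all agents, one after another, in a downstream order. Each agent $i$ is exposed when its turn comes. Let $\rho_i$ be its claim at that moment and $z_i$ the vector given by (T). The final profile is zero, and
$$
\rho_i=c_i+\sum_kz_{ki},\qquad x_i(c)=\alpha_i\rho_i,\qquad\sum_jz_{ij}=(1-\alpha_i)\rho_i.
$$
Choose weights $p$ with $z_i=(1-\alpha_i)\rho_ip_i$ for each $i$. The numbers $\rho_i$ are then the augmented claims of $\varphi^{\gamma,p}$ at $c$, so the two rules agree at $(S,c,E)$.

(b) By the proof of (a), it suffices to show that $x$ is homogeneous and that, for each $s$, there is a fixed $\bar z_s\in\mathbb{R}^{F(s)}_+$ such that (T) holds with $z=c_s\bar z_s$ whenever $s$ is exposed at $c$. The weights can then be chosen independently of $c$. For a mouth, take $\bar z_s=0$.

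Under autonomous top consistency, $x$ is homogeneous by scale invariance. Let $\bar z_s$ be the vector that the axiom provides for the population $S_s$ from the proof of Lemma \ref{lem_reduction}, the top $s$, and the claim $1$. If $c_s>0$, apply the axiom to $c/c_s$ and multiply by $c_s$. If $c_s=0$, then (T) holds with $z=0$.

Under redistribution additivity, $x$ is additive and nonnegative on $\mathbb{R}^N_+$. It is therefore monotone, and hence linear. Let $\bar z_s$ be given by (T) at $e_s$, so that $x(e_s)=\alpha_se_s+x(\bar z_s)$. By linearity, $x(c)=\alpha_sc_se_s+x(c-c_se_s+c_s\bar z_s)$ for all $c$, as required. \qed

\end{document}
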